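\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Scheduling Large Microgrids under I.I.D.\ Inputs: A Relative Cost Gap Polylogarithmic in System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A microgrid lowers its electricity bill by cycling batteries and by choosing when to curtail the elastic demand of its residents. Huang, Mao and Nelms scheduled both without statistics, under hard limits on battery levels and outages. Their optimality gap, like its later refinements, has one term for every device. We obtain a gap proportional to the achievable savings, with a factor that is only polylogarithmic in the size of the system. We assume lossless batteries, bounded nonnegative prices, inputs that are i.i.d.\ over time with an unknown joint law, and trading limits that admit the idle schedule. Suppose that $d$ batteries and residents have equal buffers, each holding $\tau\ge1$ slots of a peak flow $\rho$. Let $\Delta$ be the price range and $\Gamma$ the savings per slot with unlimited buffers. Our online algorithm meets all the hard limits, and in the long run it loses at most a fraction $O(\tau^{-1}\log(2d)\log(2d\tau+\Delta\rho/\Gamma))$ of $\Gamma$. Its guarantee is never worse than that of Huang, Mao and Nelms, and it extends to unequal buffers. Some growth with $d$ is unavoidable: on certain instances even a clairvoyant loses a fraction $\Omega(\min\{1,\sqrt{\log d}/\tau\})$. The exact power of the logarithm remains open.
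\end{abstract}

\section{Introduction}

A microgrid (MG) pools renewable generators, batteries and residential loads behind one connection to the macrogrid. Its central controller (MGCC) can shift energy in time in two ways. It can charge and discharge batteries, and it can decide when to block part of the elastic \emph{quality usage} of a resident. The blocked share, called the quality of service in electricity (QoSE), is capped by contract.

Huang, Mao and Nelms~\cite{HMN} formulated this problem for $K$ batteries and $N$ residents. Their online algorithm keeps every battery within its limits and bounds the outage of every resident on every time window. Their main theorem bounds its cost by $y^*+B^*/V$, where $y^*$ is the optimal cost and $V$ is limited by the battery capacity. The gap $B^*/V$ does not vanish as $V$ grows. The best general bounds of this kind that we know, due to Qin et al.~\cite{Qin1,Qin2}, do vanish. For $d$ lossless devices with rate $\rho$ and capacity $\tau\rho$, and prices in a range $\Delta$, they are of order
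\begin{equation}\label{eq:old}
\Delta\, d\rho/\tau .
\end{equation}

Bound~\eqref{eq:old} charges every device its peak rate at the extreme price. The savings $\Gamma$ that scheduling can produce may be far below $\Delta d\rho$, because price spikes are rare, residents are often inactive, and the connection has a finite capacity $G$. For fixed $\tau$ and $G$, the bound eventually exceeds all possible savings as $d$ grows. The devices also cannot simply be merged into one large battery. A resident offers flexibility only while requesting energy, so a surplus may have to be relayed through many residents before it displaces a purchase.

In this paper we show that, for i.i.d.\ inputs and trading limits that admit the idle schedule, relaying costs only logarithmic factors. Theorem~\ref{th:main} gives a statistics-free algorithm whose gap is the smaller of two terms. One is a sharpened form of~\eqref{eq:old}. The other is $\Gamma/\tau$ times two logarithms, and the price range enters it only through one of them. For equal buffers and $G\ge\rho$, the gap is
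\begin{equation}\label{eq:new}
O\big(\Delta\, G\,\log(2d)\log(2d\tau)/\tau\big).
\end{equation}
Theorem~\ref{th:low} shows that the logarithms cannot be replaced by a constant, even with perfect forecasts.

The algorithm plans each slot by solving a linear program (LP) on the inputs seen so far. It then adjusts the plan slightly to even out the buffers in use. Read backward in time, each resulting virtual queue is a martingale, and an entropy Lyapunov function bounds its quadratic variation on every sample path.

Section~\ref{sec:sys} sets up the model and the Lyapunov function. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:low} proves the lower bound. Earlier work is reviewed in Section~\ref{sec:rel}, and open questions appear in Section~\ref{sec:con}.

\begin{table}[!t]
\centering
\caption{Notation}
\begin{tabular}{ll}
\hline
Symbol & Description\\
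\hline
$d=K+N$ & number of devices (batteries and residents)\\
$b_i,\ b$ & buffer size of device $i$, total buffer size\\
$X_i(t)$ & buffer level after slot $t$\\
$\tau,\ H$ & buffer duration, logarithmic system size\\
$\Delta,\ G$ & $C_{max}-W_{min}$, \ $Q_{max}+S_{max}$\\
$v(t),w(t),u(t)$ & planned, requested and executed actions\\
$\sigma(u)$ & total flow $\sum_{i=1}^d u_i$ into the buffers\\
$\xi(t),\ z(t)$ & damped virtual queues, reference levels\\
$y^0,y^\infty,y^*,\hat y$ & idle, relaxed, optimal and achieved costs\\
$\Gamma$ & savings $y^0-y^\infty$ with unlimited buffers\\
\hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:sys}

\subsection{System Model}

\subsubsection{Overview}
We use the model of~\cite{HMN}. At the start of slot $t=1,2,\dots$ the MGCC observes the input
\[
\omega(t)=(P(t),\alpha_1(t),\dots,\alpha_N(t),C(t),W(t)).
\]
Its entries are the renewable energy left after basic usage, the quality usage requests, and the purchasing and selling prices. The inputs are i.i.d.\ over time with an unknown law, and $P(t)\ge0$ has a finite mean. Entries within one slot may be dependent in any way. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

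\subsubsection{Energy Storage System Model}
In each slot, battery $k$ is either charged by $R_k(t)\in[0,R_k^{max}]$ or discharged by $D_k(t)\in[0,D_k^{max}]$, without loss. Its level starts in $[E_k^{min},E_k^{max}]$ and must stay there.

\subsubsection{Energy Supply and Demand Model}
Resident $n$ requests $\alpha_n(t)\in[0,\alpha_n^{max}]$, receives $p_n(t)\in[0,\alpha_n(t)]$, and suffers the outage $I_n(t)=\alpha_n(t)-p_n(t)$. The QoSE target is $\delta_n\in[0,1]$. The MGCC either buys $Q(t)\in[0,Q_{max}]$ or sells $S(t)\in[0,S_{max}]$, where
\[
Q(t)-S(t)=\sum_n p_n(t)+\sum_k\big(R_k(t)-D_k(t)\big)-P(t).
\]
The \emph{idle schedule} rests the batteries and serves $(1-\delta_n)\alpha_n(t)$ to resident $n$. Its net purchase is $q(t)=\sum_n(1-\delta_n)\alpha_n(t)-P(t)$. We assume that it is always admissible:
\begin{equation}\label{eq:idle}
-S_{max}\le q(t)\le Q_{max}.
\end{equation}
The limits may be infinite, and they may bind for other schedules. The proofs in~\cite{HMN} treat them as never binding, and also use independence of the current input from the queues.

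\subsubsection{Utility Market Pricing Model}
Prices satisfy $0\le W_{min}\le W(t)\le C(t)\le C_{max}$ with known bounds, and $\Delta=C_{max}-W_{min}$. A net purchase $x$ costs $c_t(x)=C(t)x^+-W(t)x^-$.

\subsection{Problem Formulation}

The cost of a policy is
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,c_t(Q(t)-S(t)).
\]
Let $y^*$ be its infimum under the physical constraints above and the long-run QoSE constraints
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T I_n(t)\le\delta_n\E\,\alpha_n(1)\quad\text{a.s., for all } n.
\]
The idle schedule costs $y^0=\E\,c_1(q(1))$. Our algorithm must meet a stronger QoSE requirement. Given allowances $Z_n>0$, on every sample path
\begin{equation}\label{eq:window}
\sum_{t=t_1}^{t_2}I_n(t)\le Z_n+\delta_n\sum_{t=t_1}^{t_2}\alpha_n(t),\quad\forall\,n,\ t_1\le t_2 .
\end{equation}
The queue bound in~\cite[Theorem 3]{HMN} yields~\eqref{eq:window} with $Z_n=VC_{max}+\alpha_n^{max}$.

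\subsubsection{Virtual Queues}
We treat batteries and residents as $d=K+N$ devices. Device $i$ has a buffer of size $b_i>0$ whose level obeys $X_i(t)=X_i(t-1)+u_i(t)$.

For battery $i=k$, the level is the energy above $E_k^{min}$, so $b_i=E_k^{max}-E_k^{min}$ and $u_i=R_k-D_k\in[-D_k^{max},R_k^{max}]$.

For resident $i=K+n$, the level is a service credit, with $X_i(0)=0$, $b_i=Z_n$ and
\[
u_i=\delta_n\alpha_n(t)-I_n(t)\in[-(1-\delta_n)\alpha_n(t),\ \delta_n\alpha_n(t)].
\]
For this device we set $R_i^{max}=\delta_n\alpha_n^{max}$ and $D_i^{max}=(1-\delta_n)\alpha_n^{max}$.

Let $\mathcal B=\prod_i[0,b_i]$, let $\Pi$ be the coordinatewise projection onto $\mathcal B$, and put
\[
b=\sum_i b_i,\qquad H=\ln\Big(1+\frac{b}{\min_i b_i}\Big).
\]
We assume a \emph{duration} $\tau\ge1$ such that
\begin{equation}\label{eq:tau}
\max\{R_i^{max},D_i^{max}\}\le b_i/\tau,\quad\forall\,i.
\end{equation}
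Such a $\tau$ exists for all parameters permitted in~\cite{HMN}.

\subsubsection{Problem Reformulation}
An action $u\in\mathbb R^d$ has net purchase $q(t)+\sigma(u)$, where $\sigma(u)=\sum_{i=1}^du_i$. Let $\mathcal U_t$ be the set of actions that meet the rate and trading limits of slot $t$. It is compact and convex, and by~\eqref{eq:idle} it contains $0$. Define
\begin{equation}\label{eq:f}
f_t(u)=c_t(q(t)+\sigma(u))-c_t(q(t))-W_{min}\sigma(u).
\end{equation}
This is a convex function of $\sigma(u)$ that vanishes at $0$ and has slopes in $[0,\Delta]$. By~\eqref{eq:tau}, $|f_t|\le\Delta b$ on $\mathcal U_t$.

Dropping the buffer limits over the first $t$ slots gives the LP
\begin{equation}\label{eq:lp}
F_t=\min\Big\{\sum_{s=1}^tf_s(v^s):\ v^s\in\mathcal U_s,\ \sum_{s=1}^tv^s=0\Big\}.
\end{equation}
Solutions on adjacent intervals can be concatenated, so this value is subadditive. Also $-\Delta bt\le F_t\le0$. For such a function of an i.i.d.\ sequence, Kingman's theorem~\cite{Kingman} states that $F_t/t$ converges in $L^1$ to $\inf_t\E F_t/t$. We denote this limit by $-\Gamma$ and set $y^\infty=y^0-\Gamma$.

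\begin{lemma}\label{lm:bench}
We have $y^\infty\le y^*$ and $0\le\Gamma\le\Delta G/2$, where $G=Q_{max}+S_{max}$.
\end{lemma}

Appendix~\ref{app:bench} contains the proof.

\subsection{Lyapunov Optimization}\label{sec:lyap}

In slot $t$, take the optimal solution of~\eqref{eq:lp} of least Euclidean norm. Its last component $v^t$ is the \emph{planned action} $v(t)$.

We give the macrogrid the index $0$ and set $v_0(t)=-\sigma(v(t))$. Let $a_i(t)=|v_i(t)|$ for $0\le i\le d$. For $r\in\mathbb R^d$, extended by $r_0=0$, define the weighted mean
\[
\langle r\rangle_t=\sum_{i=0}^da_i(t)r_i\Big/\sum_{i=0}^da_i(t),
\]
with $\langle r\rangle_t=0$ if $v(t)=0$.

Fix $\epsilon\in[0,1/2]$. The \emph{damped virtual queues} start from $\xi(0)=0$ and follow
\begin{align}
g_i(t)&=(1-\epsilon)v_i(t)\nonumber\\
&\quad-\epsilon a_i(t)\big(\xi_i(t-1)-\langle\xi(t-1)\rangle_t\big),\label{eq:g}\\
\xi_i(t)&=\xi_i(t-1)+g_i(t)/b_i,\qquad 1\le i\le d.\label{eq:xi}
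\end{align}
We also use~\eqref{eq:g} for $i=0$, with $\xi_0=0$. The $d+1$ values sum to zero, so $g_0(t)=-\sigma(g(t))$. In matrix form,
\begin{align}
\xi_i(t)&=(M_t\xi(t-1))_i+(1-\epsilon)v_i(t)/b_i,\label{eq:lin}\\
(M_tr)_i&=r_i-\frac{\epsilon a_i(t)}{b_i}\big(r_i-\langle r\rangle_t\big).\nonumber
\end{align}

Our Lyapunov function acts on the weights with which past slots enter a queue. Let $\pi_i=b_i/b$ and $\mathcal R=\{r\ge0:\sum_i\pi_ir_i\le1\}$. For $r\in\mathcal R$ define
\[
L(r)=\sum_{i=1}^d\pi_i\phi(r_i),\qquad\phi(x)=(1+x)\ln(1+x)-x\ge0 .
\]
Appendix~\ref{app:drift} shows that $M_t$ maps $\mathcal R$ into itself and that, for all $r\in\mathcal R$,
\begin{equation}\label{eq:drift}
L(M_tr)-L(r)\le-\frac{\epsilon\tau}{6}\Big(\frac1b\sum_{i=1}^dr_iv_i(t)\Big)^2 .
\end{equation}
The constant in this drift inequality does not depend on $d$.

\section{Near-Optimal Electricity Scheduling}\label{sec:alg}

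\subsection{Properties of the Scheduling Rules}

Let $\mathcal G_t$ be the $\sigma$-field generated by the unordered multiset $\{\omega(1),\dots,\omega(t)\}$ and by $\omega(t+1),\omega(t+2),\dots$. These $\sigma$-fields decrease with $t$.

\begin{lemma}\label{lm:plan}
The planned action $v(t)$ is $\mathcal G_{t-1}$-measurable, and
\[
\E[v(t)\mid\mathcal G_t]=0,\qquad\E f_t(v(t))=\E F_t/t .
\]
\end{lemma}

\begin{lemma}\label{lm:tail}
Let $\kappa=\epsilon\tau/(24H)$. For every device $j$ and every $t\ge0$,
\[
\E[\xi_j(t)\mid\mathcal G_t]=0,\qquad\E\,e^{\pm\kappa\xi_j(t)}\le e^{\kappa/4}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tail}. They control the virtual queues only in probability. To obtain hard guarantees, the MGCC turns each request $w(t)\in\mathcal U_t$ into an executed action $u(t)$ by the following \emph{repair rule}.
\begin{enumerate}
\item Set $u'=\Pi(X(t-1)+w(t))-X(t-1)$.
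\item If $q(t)+\sigma(u')>Q_{max}$, shrink the positive entries of $u'$ by a common factor until equality holds. If $q(t)+\sigma(u')<-S_{max}$, do the same with the negative entries. The result is $u(t)$.
\end{enumerate}
Step 2 is always possible by~\eqref{eq:idle}.

\begin{lemma}\label{lm:repair}
The repair rule gives $u(t)\in\mathcal U_t$ and $X(t)\in\mathcal B$. For any $X(0)\in\mathcal B$ and any reference levels $z(0),z(1),\ldots\in\mathcal B$,
\[
\sum_{t=1}^Tf_t(u(t))\le\Delta b+\sum_{t=1}^TJ_t,
\]
where
\[
J_t=f_t(w(t))+\Delta\sum_{i=1}^d\big(z_i(t)-z_i(t-1)-w_i(t)\big)^+ .
\]
\end{lemma}

Appendix~\ref{app:repair} contains the proof. A repair may pass a shortage from one device to another many times, but the MG pays for that shortage at most once.

\subsection{MG Scheduling Algorithm}

Requests are generated in one of three modes. Each mode starts from $z_i(0)=b_i/2$ and has a \emph{score} $\psi(\Gamma)$, which will bound its gap.

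\emph{Damped mode}, with parameter $\epsilon\in[0,1/2]$. Run~\eqref{eq:g} and~\eqref{eq:xi}, and let $z(t)$ be the projection onto $\mathcal B$ of the vector with entries $b_i(1/2+\xi_i(t))$. Slot $t$ is \emph{good} if $\xi(t-1)$ and $\xi(t)$ both lie in $[-1/2,1/2]^d$, and \emph{bad} otherwise. Request $g(t)$ in good slots and $0$ in bad slots. In a good slot, each $g_i(t)$ with $0\le i\le d$ equals $v_i(t)$ times a factor in $[1-2\epsilon,1]$, so $g(t)\in\mathcal U_t$. The score is
\[
\psi(\Gamma)=\epsilon\Gamma+10\,d\Delta b\,e^{-\epsilon\tau/(96H)}.
\]

\emph{Quadratic mode.} For $z\in\mathbb R^d$ let
\[
h(z)=\Delta\sum_{i=1}^d\int_{z_i}^\infty\min\{1,(1-x/b_i)^+\}\,dx .
\]
Request the least-norm minimizer $w(t)$ of $f_t(w)+h(z(t-1)+w)$ over $\mathcal U_t$, and set $z(t)=\Pi(z(t-1)+w(t))$. The score is the constant
\[
B_0=\frac\Delta2\sum_{i=1}^d\frac{R_i^{max}D_i^{max}}{b_i}.
\]

\emph{Idle mode.} Request $0$ and keep $z$ fixed. The score is $\Gamma$.

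Algorithm~\ref{alg} estimates $\Gamma$ and picks the best score. It needs no statistics and no tuning.

\begin{algorithm}[!t]
Set $\hat\Gamma=0$\;
\For{epochs $p=0,1,2,\dots$ of $2^p$ slots each}{
Choose the mode, and $\epsilon$, minimizing $\psi(\hat\Gamma)$\;
Reset the slot counter, the stored inputs, $\xi$ and $z$, and keep the actual levels $X$\;
\For{each slot $t$ of the epoch}{
Observe $\omega(t)$ and compute the request $w(t)$\;
Execute the repaired action $u(t)$\;
}
Solve~\eqref{eq:lp} on this epoch and set $\hat\Gamma=-F_{2^p}/2^p$\;
}
\caption{Damped Electricity Scheduling}\label{alg}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{th:hard}
On every input sequence within the stated ranges that satisfies~\eqref{eq:idle}, Algorithm~\ref{alg} meets the battery, rate and trading limits and the window guarantee~\eqref{eq:window}.
\end{theorem}

\begin{proof}
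All requests lie in $\mathcal U_t$. Lemma~\ref{lm:repair} therefore gives $u(t)\in\mathcal U_t$ and $X(t)\in\mathcal B$. For $i=K+n$,
\[
\sum_{t=t_1}^{t_2}\big(I_n(t)-\delta_n\alpha_n(t)\big)=X_i(t_1-1)-X_i(t_2)\le Z_n .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Suppose that the inputs are i.i.d.\ and that~\eqref{eq:idle} and~\eqref{eq:tau} hold with $\tau\ge1$. The cost $\hat y$ of Algorithm~\ref{alg} satisfies $y^\infty\le y^*\le\hat y$ and
\begin{equation}\label{eq:main}
\hat y-y^\infty\le\min\Big\{B_0,\ \frac{192H\Gamma}{\tau}\ln\Big(e+\frac{10\,d\tau\Delta b}{\Gamma}\Big)\Big\}.
\end{equation}
The second term is read as $0$ if $\Gamma=0$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:hard} and the law of large numbers show that the algorithm is feasible. With Lemma~\ref{lm:bench}, this gives $y^\infty\le y^*\le\hat y$.

Put $\gamma_t=\E F_t/t+\Gamma$, so that $\gamma_t\ge0$ and $\gamma_t\to0$. We first show that every fixed mode satisfies
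\begin{equation}\label{eq:mode}
\sum_{t=1}^T\E J_t\le T\big(\psi(\Gamma)-\Gamma\big)+\Delta b+\sum_{t=1}^T\gamma_t .
\end{equation}
In the idle mode $J_t=0$, so this is clear.

(i) \emph{Damped mode.} Let $\eta=2de^{-\kappa/4}$. It suffices to prove
\begin{equation}\label{eq:slot}
\E J_t\le(1-\epsilon)\E F_t/t+5\Delta b\eta .
\end{equation}
We have $J_t=f_t(g(t))\le\Delta b$ in good slots and $J_t\le\Delta b$ in bad slots. If $\kappa<1$, then $\eta>1$, and~\eqref{eq:slot} follows from $F_t/t\ge-\Delta b$.

Now let $\kappa\ge1$. Lemma~\ref{lm:tail}, Markov's inequality and the bound $x^+\le e^{\kappa x}$ give
\begin{equation}\label{eq:bad}
\Pr(t\text{ is bad})\le2\eta,\quad
\sum_{j=1}^d\E\big(|\xi_j(t-1)|-\tfrac12\big)^+\le\eta .
\end{equation}
By~\eqref{eq:g} with $i=0$, we have $\sigma(g(t))=\theta\,\sigma(v(t))$, where
\[
\theta=1-\epsilon+\epsilon\,\mathrm{sgn}(v_0(t))\,\langle\xi(t-1)\rangle_t .
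\]
Both $\omega(t)$ and $v(t)$ are $\mathcal G_{t-1}$-measurable, while $\E[\xi(t-1)\mid\mathcal G_{t-1}]=0$. Hence $\E[\theta\mid\mathcal G_{t-1}]=1-\epsilon$, and Lemma~\ref{lm:plan} gives
\[
\E[\theta f_t(v(t))]=(1-\epsilon)\E F_t/t .
\]
In a good slot $\theta\in[0,1]$, so convexity gives $f_t(g(t))\le\theta f_t(v(t))$. In every slot, therefore,
\[
J_t\le\theta f_t(v(t))+\Delta b\,(1+|\theta|)\,\mathbf 1\{t\text{ is bad}\}.
\]
Since $|\theta|\le1+\sum_j(|\xi_j(t-1)|-\frac12)^+$, the last term has mean at most $5\Delta b\eta$ by~\eqref{eq:bad}. This proves~\eqref{eq:slot}.

(ii) \emph{Quadratic mode.} The $i$th summand of $h$ has slope $-\Delta$ below $0$ and slope $0$ above $b_i$. Thus
\[
J_t+h(z(t))=f_t(w(t))+h(z(t-1)+w(t)).
\]
Fix $m$, and define $\bar v(\omega)=\E[v(m)\mid\omega(m)=\omega]$. By convexity and Lemma~\ref{lm:plan}, the action $\bar v=\bar v(\omega(t))$ lies in $\mathcal U_t$, has mean zero, and satisfies $\E f_t(\bar v)\le\E F_m/m$. It is independent of $z(t-1)$.

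Taking expectations in $(R_i^{max}-\bar v_i)(D_i^{max}+\bar v_i)\ge0$ gives $\E\bar v_i^2\le R_i^{max}D_i^{max}$. The derivative of the $i$th summand of $h$ is $(\Delta/b_i)$-Lipschitz. Comparing the minimizer $w(t)$ with $\bar v$ therefore yields
\[
\E J_t+\E h(z(t))\le\E F_m/m+\E h(z(t-1))+B_0 .
\]
Let $m\to\infty$ and sum over $t$. As $0\le h\le\Delta b$ on $\mathcal B$, we obtain~\eqref{eq:mode}.

(iii) \emph{Epochs.} Let $\psi^*$ be the least score at the true $\Gamma$. Every score is $1$-Lipschitz in $\Gamma$, so the chosen mode has true score at most $\psi^*+2|\hat\Gamma-\Gamma|$. The inputs of an epoch are independent of its mode and of its initial levels. By Lemma~\ref{lm:repair} and~\eqref{eq:mode}, the first $T'$ slots of epoch $p$ contribute at most
\[
T'\big(\psi^*-\Gamma+2\E|\hat\Gamma-\Gamma|\big)+2\Delta b+\sum_{t\le2^p}\gamma_t
\]
to $\sum_t\E f_t(u(t))$. As $p\to\infty$, $\E|\hat\Gamma-\Gamma|$ tends to $0$ and the last two terms are $o(2^p)$. Over a horizon $T$, the total is thus at most $T(\psi^*-\Gamma)+o(T)$. Since $|\sum_{t\le T}\sigma(u(t))|\le b$, definition~\eqref{eq:f} gives $\hat y\le y^\infty+\psi^*$.

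(iv) \emph{The best score.} Clearly $\psi^*\le\min\{B_0,\Gamma\}$. For $\Gamma>0$, let $\Lambda$ be the logarithm in~\eqref{eq:main} and put $\epsilon=96H\Lambda/\tau$. If $\epsilon\le1/2$, the damped mode scores at most $\epsilon\Gamma+\Gamma/\tau\le2\epsilon\Gamma$. Otherwise the idle mode scores $\Gamma\le2\epsilon\Gamma$. This proves~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor}
In Theorem~\ref{th:main}, suppose that all buffers have size $\tau\rho$ and that $\rho\le G<\infty$. Then
\[
\hat y-y^*\le\frac{96\,\Delta G}{\tau}\,\ln(1+d)\,\ln(e+20d^2\tau^2).
\]
\end{corollary}

\begin{proof}
The second term of~\eqref{eq:main} increases with $\Gamma$. Substitute $\Gamma\le\Delta G/2$ and $b=d\tau\rho$.
\end{proof}

To compare with~\cite[Theorem 4]{HMN}, take its allowances $Z_n=VC_{max}+\alpha_n^{max}$ and any $V$ that it permits. Its constants are
\begin{align*}
B&=\tfrac12\textstyle\sum_k\max\{R_k^{max},D_k^{max}\}^2+\tfrac12\sum_n(2+\delta_n^2)(\alpha_n^{max})^2,\\
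B^*&=B+\textstyle\sum_nZ_n(1-\delta_n)\alpha_n^{max}.
\end{align*}
Every buffer then has $b_i\ge V\Delta$, so $B_0\le B/V\le B^*/V$. For one lossless battery with rates $R,D$ and size $b>R+D$, the value $B_0=\Delta RD/(2b)$ is also below the bound $\Delta\max\{R,D\}^2/(2(b-R-D))$ of~\cite[Theorem 1]{Qin1}.

The main gain comes from the second term. To certify a gap of $\varepsilon\Delta G$, with $0<\varepsilon<1$, in the setting of Corollary~\ref{cor}, bound~\eqref{eq:old} needs a duration of order $d\rho/(G\varepsilon)$. The corollary needs only $O(\varepsilon^{-1}\log(2d)\log(2d/\varepsilon))$.

This term is a scaling result. Its constant is large, so it is informative only for long durations, and $B_0$ is the better bound when $\Gamma$ is comparable to $\Delta d\rho$. The LP solved in slot $t$ has $O(dt)$ variables, so the work per slot is polynomial but grows with time.

\section{Worst-Case Study}\label{sec:low}

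We now show that the factor multiplying $\Gamma/\tau$ in Theorem~\ref{th:main}, or $\Delta G/\tau$ in Corollary~\ref{cor}, must grow with the number of residents.

\begin{theorem}\label{th:low}
For every integer $\ell\ge1$ there is an i.i.d.\ instance satisfying~\eqref{eq:idle}, with $K=0$, $N=8^{2\ell+1}$, $R_i^{max}=D_i^{max}=\Delta=1$, $G=8\ell$, $\Gamma=\ell$ and $y^*=0$, that has the following property. For every $\tau\ge1$, every policy that meets~\eqref{eq:window} with $Z_n=\tau$ has cost at least
\[
\frac{\Gamma}{34000}\min\{1,\sqrt\ell/\tau\}.
\]
This holds even if the policy knows all future inputs.
\end{theorem}

\begin{proof}
(i) \emph{The instance.} Arrange the residents on a line. For the scales $k=\ell+1,\dots,2\ell$ put $m_k=8^k$, and let $m=m_{2\ell}$, so that $N=8m$. In each slot we draw a vector $\nu\in[-1,1]^N$ as follows.

For each scale $k$ and each integer center $c\in[m_k,N-m_k]$, with probability $m_k^{-2}$ the slot is a \emph{relay slot} with
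\[
\chi(j)=(m_k-|j-c|)^+,\qquad\nu_i=\chi(i-1)-\chi(i).
\]
These probabilities sum to at most $8/63$. Let $\chi_t^k$ be this tent function if slot $t$ is a relay slot of scale $k$, and zero otherwise. Then
\begin{equation}\label{eq:flat}
\E\chi_t^k(j)=1\quad\text{for all integers } j\in[2m,6m].
\end{equation}
The function $\bar\chi=\sum_k\E\chi_t^k$ rises from $0$ to $\ell$ on $[0,2m]$, is constant on $[2m,6m]$, and falls to $0$ on $[6m,N]$. Its increments $\beta_i=\bar\chi(i)-\bar\chi(i-1)$ satisfy $|\beta_i|\le\sum_k1/m_k<1/4$.

With probability $1/4$ the slot is a \emph{surplus slot}, with $\nu_i=4\beta_i^+$. With probability $1/4$ it is a \emph{deficit slot}, with $\nu_i=-4\beta_i^-$. In all remaining cases $\nu=0$. Thus $\E\nu=0$.

Set $\delta_i=1/2$, $\alpha_i^{max}=2$, $\alpha_i=2|\nu_i|$, $P=2\sum_i\nu_i^+$, $C=1$, $W=0$ and $Q_{max}=S_{max}=4\ell$. The rate limits become $|u_i|\le|\nu_i|$, and the net purchase is $\sum_i(u_i-\nu_i)$. The idle schedule is admissible and costs $y^0=\ell$. The policy $u=\nu$ meets the long-run QoSE constraints at no cost. As all costs are nonnegative, $y^*=y^\infty=0$ and $\Gamma=\ell$.

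(ii) \emph{A cut bound.} Fix a policy that satisfies~\eqref{eq:window}. The levels defined by $x_i(0)=\tau$ and $x_i(t)=\min\{\tau,x_i(t-1)+u_i(t)\}$ stay in $[0,\tau]$. Let $\zeta_t(j)=\sum_{i>j}\nu_i(t)$. We claim that
\begin{equation}\label{eq:cut}
\sum_{i>j}\big(x_i(t)-x_i(t-1)\big)\le\zeta_t(j)+Q(t).
\end{equation}
The negative entries of $\nu$ always precede the positive ones. So either $\nu_i\ge0$ for all $i>j$, or $\nu_i\le0$ for all $i\le j$. In the first case $u_i\le\nu_i$ for $i>j$. In the second case $u_i\ge\nu_i$ for $i\le j$, so $\sum_{i>j}(u_i-\nu_i)\le Q(t)$. Both cases give~\eqref{eq:cut}.

Summing~\eqref{eq:cut} along any path $j_1,\dots,j_T$ in $\{0,\dots,N\}$ gives
\begin{equation}\label{eq:path}
\sum_{t\le T}Q(t)\ge-\sum_{t\le T}\zeta_t(j_t)-\tau\sum_{t<T}|j_{t+1}-j_t|-N\tau .
\end{equation}
This holds for every realization, so the path may depend on all the inputs.

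(iii) \emph{The path.} Let $A=(184\lceil\tau/\sqrt\ell\,\rceil)^2$ and $T_k=Am_k$, and let $T$ be a multiple of $T_{2\ell}$. At scale $k$, divide time into consecutive blocks of $T_k$ slots, and define
\[
e_k(t)=\frac2A\,\mathrm{dist}(t,T_k\mathbb Z)\in[0,m_k].
\]
Each block will receive a sign. Write $s_k(t)$ for the sign of the scale-$k$ block containing $t$. With $U$ uniform on $[0,1)$ and independent of everything else, put
\[
Y(t)=4m+\sum_ks_k(t)e_k(t),\qquad j_t=\lfloor Y(t)+U\rfloor .
\]
Then $j_t\in[2m,6m]$.

The increments of $s_ke_k$ equal $\pm2/A$ and sum to zero on each scale-$k$ block. On such a block the increments at every larger scale are constant. The $\ell$ increment sequences are therefore orthogonal, whatever the signs. Averaging over $U$ and applying Cauchy--Schwarz, we get
\begin{equation}\label{eq:move}
\E\sum_{t<T}|j_{t+1}-j_t|\le2T\sqrt\ell/A .
\end{equation}

We choose the signs from the largest scale downward. The \emph{label} of a slot is its type together with its scale, if it has one. Let $\mathcal H_k$ be generated by all labels and by the centers and signs at scales above $k$. For a scale-$k$ block $I$ and $s=\pm1$, let $\Theta_I(s)$ be the value of $\sum_{t\in I}\chi_t^k(j_t)$ when $I$ has sign $s$, averaged over $U$ and over independent fair signs at the smaller scales. Put $D_I=\Theta_I(1)-\Theta_I(-1)$.

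Given $\mathcal H_k$, the scale-$k$ centers are independent and uniform. Hence the $D_I$ are conditionally independent, and by~\eqref{eq:flat} they have conditional mean zero. Give $I$ the sign $s_I=-1$ if $D_I$ is above its conditional median $\mu_I$, and $s_I=1$ if it is below. Break ties with fresh randomness so that $s_I$ is conditionally fair. Since $|\mu_I|\le\E[\,|D_I-\mu_I|\mid\mathcal H_k]$,
\[
\E[s_ID_I]=-\E|D_I-\mu_I|\le-\tfrac12\E|D_I| .
\]

The construction has two independence properties. First, the signs below scale $k$ are independent and fair given $\mathcal H_{k-1}$, as the definition of $\Theta_I$ presumed. Second, the signs above scale $k$ are independent of the labels and the scale-$k$ centers jointly. Indeed, they are independent and fair given the labels, and they do not use those centers. By the second property and~\eqref{eq:flat}, $\E\Theta_I(\pm1)=T_k$. By the first,
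\begin{equation}\label{eq:gain}
\E\sum_{t\in I}\chi_t^k(j_t)=\E\Theta_I(s_I)\le T_k-\tfrac14\E|D_I| .
\end{equation}

(iv) \emph{The gain at one scale.} Condition only on the signs above scale $k$, and let $Y'(t)=4m+\sum_{k'>k}s_{k'}(t)e_{k'}(t)$. Then $D_I$ is a sum of independent centered terms, one per slot, each of absolute value at most $m_k$. The smaller scales and the rounding displace the path by at most $m_k/7+1\le m_k/6$.

At least $T_k/4$ slots of $I$ have $e_k(t)\ge3m_k/4$. In such a slot, consider a scale-$k$ center within $m_k/3$ of $Y'(t)+e_k(t)$. It contributes at least $m_k/2$ to $\Theta_I(1)$ and nothing to $\Theta_I(-1)$. There are at least $m_k/2$ such centers, each with probability $m_k^{-2}$. The term for this slot therefore has variance at least $m_k/8$.

The variance $\Sigma^2$ of $D_I$ is thus at least $Am_k^2/32\ge m_k^2$, and its fourth moment is at most $3\Sigma^4+m_k^2\Sigma^2\le4\Sigma^4$. By H\"older's inequality, its mean absolute value is at least $\Sigma^3/(4\Sigma^4)^{1/2}=\Sigma/2$. Removing the conditioning gives
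\[
\tfrac14\E|D_I|\ge\frac{m_k\sqrt A}{8\sqrt{32}}\ge\frac{T_k}{46\sqrt A}.
\]

(v) \emph{Conclusion.} For $j\in[2m,6m]$,
\[
\zeta_t(j)=\sum_k\chi_t^k(j)-4\ell\,\mathbf 1\{t\text{ is a deficit slot}\}.
\]
Summing~\eqref{eq:gain} over blocks and scales gives $\E\sum_t\zeta_t(j_t)\le-\ell T/(46\sqrt A)$. By~\eqref{eq:path} and~\eqref{eq:move}, the cost of the policy is at least
\[
\frac{\ell}{46\sqrt A}-\frac{2\tau\sqrt\ell}{A}\ge\frac{\ell}{92\sqrt A}.
\]
Finally, $\sqrt A\le368\max\{1,\tau/\sqrt\ell\}$ and $92\cdot368<34000$.
\end{proof}

\section{Related Work}\label{sec:rel}

Lyapunov control with a gap inversely proportional to storage capacity was developed in~\cite{Urg,HWR}. The MG model and the QoSE notion are from~\cite{HMN}. General storage devices, networks and flexible loads are treated in~\cite{Qin1,Qin2,Sun}; the first two also allow losses, which we do not. The bounds in these papers are additive and are governed by peak rates and extreme prices. Our quadratic mode is a modest refinement of this line. It minimizes the full drift in place of a linearization, as is done for queues in~\cite{Liu}. Faster decay in the buffer size is known for a fixed system under smoothness or polyhedral conditions~\cite{SK,LIFO}. We assume neither.

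The closest multiplicative guarantee that we know is due to Banerjee, Freund and Lykouris~\cite{BFL}. It compares a shared vehicle system with its fluid relaxation, and it relies on the product form that arises from single-vehicle Poisson trips and stations without capacity limits. Here the buffers are bounded on both sides, and many devices move at once by correlated amounts. Recent work also studies regret for a single store~\cite{AN,AKK} and competitive trading against a benchmark that pays inflated prices~\cite{Azar}.

Several of our tools have precedents. Re-solving on a sample and appealing to exchangeability appears in online packing~\cite{KRTV} and in dynamic matching~\cite{CKKZ}. A matching variant by Kumar that uses past observations is described in~\cite{AKK}. Linear feedback for distributed storage is analyzed in~\cite{KMTZ}. In load balancing, fluctuations are expanded through products of averaging matrices and bounded with a quadratic potential~\cite{SS,BHHKR}. Bounding $\ell_1$ differences by entropy increments is a known method for random walks~\cite{BDKY}. The path in Section~\ref{sec:low} follows the multiscale lower bounds for random matching~\cite{AKT,Shor}. To our knowledge, the second bound in~\eqref{eq:main} and Theorem~\ref{th:low} are new.

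\section{Conclusion}\label{sec:con}

We studied a lossless MG with i.i.d.\ inputs and an admissible idle schedule. A statistics-free controller can enforce hard battery and QoSE limits while losing a fraction of the savings that is $1/\tau$ times logarithmic factors. In the worst case these factors must grow with the number of residents. For equal buffers and a connection capacity $G\ge\rho$, a gap remains between the factor $\log(2d)\log(2d\tau)$ that we achieve and the factor $\sqrt{\log d}$ that we prove necessary. Closing it, and treating inputs that are dependent over time, are open problems.

\appendices

\section{Proof of Lemma~\ref{lm:bench}}\label{app:bench}

\begin{proof}
Take any actions $u(t)\in\mathcal U_t$ for $t\le T$. Build a network with one node for each slot, one for each device, and one for the macrogrid. Send $u_i(t)$ from slot $t$ to device $i$, and $\sigma(u(t))$ from the macrogrid to slot $t$. Reverse the arcs that carry negative values. Every slot node is balanced.

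Decompose this flow into directed cycles and simple directed paths from net sources to net sinks, and delete the paths. What remains defines actions $v^t$ with $\sum_tv^t=0$. Each $v_i^t$ lies between $0$ and $u_i(t)$, and $\sigma(v^t)$ lies between $0$ and $\sigma(u(t))$. Hence $v^t\in\mathcal U_t$.

Deleting a path can raise some $f_t$ only if the path enters the macrogrid node. Such a path enters it once and starts at a device, and the increase is at most $\Delta$ per unit of flow. Writing $\Xi_T=\sum_i(\sum_{t\le T}u_i(t))^-$, we obtain
\[
F_T\le\sum_{t\le T}f_t(u(t))+\Delta\,\Xi_T .
\]
Also $\sum_{t\le T}\sigma(u(t))\ge-\Xi_T$. By~\eqref{eq:f}, the total cost of the actions $u(t)$ is therefore at least $\sum_{t\le T}c_t(q(t))+F_T-C_{max}\Xi_T$. For a feasible policy, $\Xi_T/T$ is bounded and tends to $0$ almost surely. Taking expectations gives $y^*\ge y^0-\Gamma$.

For the second claim, $F_t\le0$ gives $\Gamma\ge0$. On $\mathcal U_s$ we have $f_s(v)\ge-\Delta\sigma(v)^-$ and $|\sigma(v)|\le G$. A feasible point of~\eqref{eq:lp} satisfies $\sum_s\sigma(v^s)^-=\frac12\sum_s|\sigma(v^s)|\le tG/2$. Thus $F_t\ge-t\Delta G/2$.
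\end{proof}

\section{Derivation of Equation~(\ref{eq:drift})}\label{app:drift}

We omit $t$ and write $\bar r=\langle r\rangle$. Since $\epsilon a_i/b_i\le1$, the entry $(Mr)_i$ is a convex combination of $r_i$ and $\bar r$, so it is nonnegative. From $\sum_{i=0}^da_i(r_i-\bar r)=0$ and $r_0=0$ we get
\[
\sum_{i=1}^d\pi_i(Mr)_i=\sum_{i=1}^d\pi_ir_i-\epsilon a_0\bar r/b .
\]
Thus $Mr\in\mathcal R$.

Using the convexity of $\phi$, and then $\phi(r_0)=0\le\phi(\bar r)$, we have
\begin{align*}
L(r)-L(Mr)&\ge\frac\epsilon b\sum_{i=1}^da_i\big(\phi(r_i)-\phi(\bar r)\big)\\
&\ge\frac\epsilon b\sum_{i=0}^da_i\big(\phi(r_i)-\phi(\bar r)\big)\\
&=\frac\epsilon b\sum_{i=0}^da_i(1+r_i)\ln\frac{1+r_i}{1+\bar r}.
\end{align*}
The last sum is the relative entropy between the measures $a_i(1+r_i)$ and $a_i(1+\bar r)$ on $\{0,\dots,d\}$. They have the same total mass. That mass is at most $3b/\tau$, because each of $a_0$, $\sum_{i\ge1}a_i$ and $\sum_{i\ge1}a_ir_i$ is at most $b/\tau$. Pinsker's inequality now gives
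\[
L(r)-L(Mr)\ge\frac{\epsilon\tau}{6b^2}\Big(\sum_{i=0}^da_i|r_i-\bar r|\Big)^2 .
\]
Finally, $\sum_{i=0}^dv_i=0$ implies
\[
\Big|\sum_{i=1}^dr_iv_i\Big|=\Big|\sum_{i=0}^d(r_i-\bar r)v_i\Big|\le\sum_{i=0}^da_i|r_i-\bar r|,
\]
which proves~\eqref{eq:drift}.

\section{Proofs of Lemmas~\ref{lm:plan} and~\ref{lm:tail}}\label{app:tail}

\begin{proof}[Proof of Lemma~\ref{lm:plan}]
The optimal set of~\eqref{eq:lp} is nonempty, compact and convex. Its least-norm point is therefore unique, and it is a semialgebraic, hence measurable, function of the inputs. By uniqueness, permuting the inputs permutes the components $v^1,\dots,v^t$ in the same way. In particular, $v(t)$ is symmetric in the first $t-1$ inputs, so it is $\mathcal G_{t-1}$-measurable.

Given $\mathcal G_t$, the first $t$ inputs are in uniformly random order. Hence $\E[v(t)\mid\mathcal G_t]=\frac1t\sum_sv^s=0$ and $\E[f_t(v(t))\mid\mathcal G_t]=F_t/t$.
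\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tail}]
Let $(r,r')_\pi=\sum_{i=1}^d\pi_ir_ir_i'$. Each $M_s$ is self-adjoint for this inner product, since
\[
(r,r'-M_sr')_\pi=\frac\epsilon b\sum_{i=0}^da_i(s)\big(r_i-\langle r\rangle_s\big)\big(r_i'-\langle r'\rangle_s\big).
\]
Fix $j$ and $t$. Let $r^t\in\mathcal R$ have entry $1/\pi_j$ at $j$ and zeros elsewhere. Define $r^{s-1}=M_sr^s\in\mathcal R$ for $s=t,\dots,1$. Unrolling~\eqref{eq:lin} gives
\[
\xi_j(t)=(r^t,\xi(t))_\pi=\sum_{s=1}^t\mu_s,\qquad
\mu_s=\frac{1-\epsilon}b\sum_{i=1}^dr_i^sv_i(s).
\]

The vector $r^s$ depends only on $v(s+1),\dots,v(t)$, so it is $\mathcal G_s$-measurable. By Lemma~\ref{lm:plan}, $\mu_s$ is $\mathcal G_{s-1}$-measurable and $\E[\mu_s\mid\mathcal G_s]=0$. Thus $\mu_t,\mu_{t-1},\dots,\mu_1$ are martingale differences in this order. Since $\mathcal G_t\subseteq\mathcal G_s$ for $s\le t$, the first claim follows.

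The second claim is trivial for $\epsilon=0$, so let $\epsilon>0$. We have
\[
L(r^t)=(1+\pi_j)\ln(1+1/\pi_j)-1\le H .
\]
Summing~\eqref{eq:drift} over $s$ and using $L\ge0$ gives, on every sample path,
\[
\sum_{s=1}^t\mu_s^2\le\frac{6H}{\epsilon\tau}=\frac1{4\kappa}.
\]
Moreover, $|\mu_s|\le1/\tau$ by~\eqref{eq:tau}, and $H\ge\ln2$, so $|\kappa\mu_s|\le1/2$. Because $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
\[
\E\,e^{\pm\kappa\xi_j(t)}\le e^{\kappa/4}\,\E\prod_{s=1}^t(1\pm\kappa\mu_s)=e^{\kappa/4}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lm:repair}}\label{app:repair}

\begin{proof}
Write $X=X(t-1)$, $w=w(t)$ and $u=u(t)$. Each $u_i'$ lies between $0$ and $w_i$, and each $u_i$ lies between $0$ and $u_i'$. The rate and buffer limits therefore hold, and Step 2 enforces the trading limits.

Let $\Phi(x)=\sum_i(z_i(t)-X_i-x_i)^+$ and $a=\sum_i(u_i'-w_i)^+$. Since $z(t)\in\mathcal B$, raising a negative level to $0$ lowers $\Phi$ by the same amount. Lowering a level above $b_i$ to $b_i$ leaves $\Phi$ unchanged. Hence
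\[
\Phi(u')=\Phi(w)-a,\qquad\sigma(u')\le\sigma(w)+a .
\]
We claim that
\begin{equation}\label{eq:rep}
\Phi(u)+\big(\sigma(u)-\sigma(w)\big)^+\le\Phi(w).
\end{equation}
This is immediate if $u=u'$. If Step 2 lowers the positive entries by a total of $a'$, then $\Phi(u)\le\Phi(u')+a'$. The purchasing limit is then tight, so $0\le\sigma(u)-\sigma(w)\le a-a'$, and~\eqref{eq:rep} follows. If Step 2 raises the negative entries, then $\Phi(u)\le\Phi(u')$. The selling limit is then tight, so $\sigma(u)\le\sigma(w)$, and~\eqref{eq:rep} follows again.

The slopes of $f_t$ lie in $[0,\Delta]$, so~\eqref{eq:rep} implies $f_t(u)+\Delta\Phi(u)\le f_t(w)+\Delta\Phi(w)$. Put $\Phi_t=\sum_i(z_i(t)-X_i(t))^+$. Then $\Phi(u)=\Phi_t$ and
\[
\Phi(w)\le\Phi_{t-1}+\sum_i\big(z_i(t)-z_i(t-1)-w_i\big)^+ .
\]
Therefore $f_t(u(t))\le J_t+\Delta(\Phi_{t-1}-\Phi_t)$. Summing over $t$ and using $0\le\Phi_t\le b$ completes the proof.
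\end{proof}

\end{document}
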